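# Detection as Ranking: Certified Average Precision at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Median smoothing certifies the coordinates of bounding boxes, but detectors are judged by average precision (AP). We show that smoothing sorted and binned boxes can turn an AP near 1 into an AP near 0. We then determine, up to constant factors, how much AP smoothing can certify.

Suppose that on a given image a detector has AP at least $a$ with probability $p_0$ under Gaussian noise of scale $\sigma$, and let $p=\Phi(\Phi^{-1}(p_0)-\epsilon/\sigma)$. We give a black-box rule that, at $\ell_2$ radius $\epsilon$ and confidence $1-\alpha>1/2$, certifies AP of order
$$\frac{p\,a}{\log\log\big(16/\max\{a,\alpha\}\big)} .$$
The constant depends only on the IoU threshold, objects may overlap arbitrarily, and $\alpha=0$ is allowed. For $p$ bounded away from 1, no smoothing rule improves this rate. We also give a certificate for AP pooled over a dataset, and the optimal rate for nearly perfect detectors on well-separated objects at a relaxed IoU threshold.

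## 1 Introduction

Randomized smoothing turns accuracy under noise into accuracy under attack. If a classifier is usually correct on noisy copies of an image, its majority vote is correct on a ball around that image [5]. Chiang et al. [4] extended this principle to regression by replacing the vote with a median. They obtained the first certified object detector by sorting and binning the predicted boxes into a vector and smoothing each coordinate.

The passage from regression to detection comes with no guarantee on average precision. On MS-COCO, their base detector has 48.66% AP, their smoothed detector has 32.04%, and the certified value is 4.18%. They suggest searching for a better reduction. Behind this suggestion lies a basic question: if a detector usually has good AP under noise, how much AP can be certified, and by which rule?

In this paper, we answer the question up to constant factors. We introduce *percentile fusion*, which clusters the noisy detections and scores each cluster by a power of its reciprocal ranks. It needs no retraining and no alignment of boxes across samples. Its certificate requires estimating a single probability, however many objects are present (Theorem 1).

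We then prove that its doubly logarithmic loss is unavoidable (Theorem 4). In particular, no deterministic rule preserves a fixed fraction of the median AP in all cases. Theorem 2 treats pooled AP when every image is attacked separately, and Theorem 3 treats nearly perfect detectors.

These are worst-case rates. Our constants are large, we report no experiments, and we do not claim to improve the MS-COCO figure above.

## 2 Background

We review the smoothing and fusion methods on which this work draws.

**Certified defenses for structured outputs.** Median smoothing [4] has been extended to 3D boxes [9]. Center smoothing [11] bounds the displacement of an output in a metric space, and clustered smoothing [8] treats stochastic predictors. Other work on robust detection uses Lipschitz architectures [12]. To our knowledge, no earlier result bounds certified AP from below in terms of AP under noise, independently of the number of objects.

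We use one known fact. Throughout, $G\sim N(0,\sigma^2I)$ and $\Phi$ is the standard Gaussian CDF.

**Lemma 1** ([5, 13]). *Let $E\subseteq\mathbb R^d$ be measurable, let $q=\mathbb P[x+G\in E]$, and let $\|\delta\|_2\le\epsilon$. Then*
$$\Phi(\Phi^{-1}(q)-\epsilon/\sigma)\le \mathbb P[x+\delta+G\in E]\le\Phi(\Phi^{-1}(q)+\epsilon/\sigma).$$

**Fusion of rankings and boxes.** Median ranks [7] and summed reciprocal ranks [6] are standard ways to merge lists. Our score modifies the latter by using an exponent below 1 and keeping only the best-ranked occurrences. Our clustering resembles weighted box fusion [14] and greedy capture [3], and we repeat clusters by the D'Hondt apportionment rule. The inequalities in Appendices C and D are elementary forms of Lorentz-space and Hardy inequalities [10].

## 3 Certificates for Average Precision

In this section, we define the detector interface and the quantity to be certified.

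**Detection interface.** A *box* is a nondegenerate axis-parallel rectangle in the plane with a label from a finite set. Boxes with different labels have intersection over union (IoU) zero. Recall that $1-\mathrm{IoU}$ is a metric. Fix $\tau\in(0,1)$, and say that two boxes *match* if their IoU is at least $\tau$.

A *base detector* $f$ is a measurable map from $\mathbb R^d$ to ranked lists of at most $K$ boxes, for some finite $K$. The *ground truth* $Y$ is a multiset of $n\ge1$ boxes, called objects.

**Average precision.** For a list $\pi$, let $m_k$ be the size of a maximum matching between its first $k$ boxes and $Y$. Let $r_j=\min\{k:m_k\ge j\}$, with $\min\emptyset=\infty$. Writing $T(m)=m(m+1)/2$, we set
$$\mathrm{AP}_\tau(\pi,Y)=\frac1n\sum_{j=1}^n\frac j{r_j}=\frac1n\sum_{k\ge1}\frac{T(m_k)}{k(k+1)}.\tag{1}$$
Greedy matching retains at least half of each $m_k$, so it changes this value by a factor of at most 4.

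Processing the boxes in order and using augmenting paths gives one matching that is maximum on every prefix. We write $R_y$ for the rank that it assigns to object $y$, with $R_y=\infty$ if $y$ is unmatched. The numbers $R_y$ are a rearrangement of $r_1,\dots,r_n$.

**Two-step matching.** Let $\mathrm{AP}^{(2)}_\tau$ denote (1) when two boxes may be paired whenever some box matches both. This relaxation is convenient in proofs and can be removed afterwards.

**Lemma 2.** *If $\tau>1/2$, then $\mathrm{AP}_{2\tau-1}\ge\mathrm{AP}^{(2)}_\tau$. For every $\tau\in(0,1)$ there are an integer $\kappa_\tau$ and a map $\pi\mapsto\pi'$ such that $\mathrm{AP}_\tau(\pi',Y)\ge\mathrm{AP}^{(2)}_\tau(\pi,Y)/\kappa_\tau$ for all $Y$.*

*Proof.* The first claim is the triangle inequality. For the second, the boxes within two steps of the unit square lie in a compact set. Finitely many open sets $\{\mathrm{IoU}(\cdot,b)>\tau\}$ cover it, say $\kappa_\tau$ of them. IoU is invariant under translations and scalings of the axes, so every box has such a cover. Replacing each entry of $\pi$ by its $\kappa_\tau$ covering boxes multiplies each $r_j$ by at most $\kappa_\tau$. ∎

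**Smoothing rules.** A *smoothing rule* is a possibly randomized map from the law of $f(x+G)$ to a ranked list $h(x)$. This includes every procedure that aggregates independent samples. We place no cap on the length of $h(x)$.

We certify from the hypothesis
$$\mathbb P\big[\mathrm{AP}_\tau(f(x+G),Y)\ge a\big]\ge p_0,\tag{2}$$
where $0<p_0<1$. It can be verified with one binomial confidence bound. By Lemma 1, the same event has probability at least
$$p=\Phi(\Phi^{-1}(p_0)-\epsilon/\sigma)\tag{3}$$
at every $x+\delta$ with $\|\delta\|_2\le\epsilon$. The difficulty is that the rule must produce one list without knowing $Y$. The existing reduction fails at this task; see Appendix A.

**Proposition 1.** *For each sorting and binning method of [4] and each $n\ge3$, there are $f$, $x$ and $Y$ such that every noisy output has AP at least $1-2/n$, while the median-smoothed output has AP at most $1/n$.*

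## 4 Percentile Fusion

A *detection* is a pair $(b,t)$, consisting of a box and a position $t>0$. For now, the position is the rank. Given a random list, let $\nu(S)$ be the expected number of detections in a set $S$. Then $\nu$ is a finite measure and
$$\nu\{t\le u\}\le u\qquad\text{for all }u>0.\tag{4}$$

**Definition 1.** Fix $p\in(0,1]$ and $\theta\in[1/2,1)$. A *cluster* of $\nu$ centered at a box $z$ is a measure $C\le\nu$ of mass at most $p$, carried by detections whose boxes match $z$. Its *weight* is $W(C)=\int t^{-\theta}\,dC$. The *percentile fusion* of $\nu$ is the output of Algorithm 1.

> **Algorithm 1: Fuse$(\nu,p,\theta)$**
>
> 1. For $i=1,2,\dots$, choose a heaviest cluster $C_i$ of $\nu-C_1-\dots-C_{i-1}$. Record its center $z_i$ and weight $W_i$. Stop if $W_i=0$.
> 2. For each $W_i>0$, emit copies of $z_i$ with scores $W_i,\ W_i/2,\ W_i/3,\dots$
> 3. Return the copies in order of decreasing score.

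The copies protect crowded objects, since one cluster may absorb detections of several of them.

**Rank certificates.** When $\theta<1$, condition (4) limits how many outputs can have a high score. A lower bound on an object's weight therefore gives an upper bound on its rank. We prove this in Appendix B.

**Lemma 3.** *Let $\nu$ be finite and satisfy (4). Suppose each $y\in Y$ has a cluster $C_y$ centered at $y$, with $\sum_yC_y\le\nu$. Let $w_1\ge\dots\ge w_n$ be their weights. Under two-step matching, the ranks $r_j^*$ of the fused list satisfy*
$$r^*_j\le\Big(\frac{3p^{1-\theta}}{(1-\theta)\,w_j}\Big)^{1/\theta}.$$

**Choosing the exponent.** At $\theta=1$, averaging is well suited to AP, which is concave in the reciprocal ranks. However, Lemma 3 is vacuous there. Lowering $\theta$ costs a factor of about $1/(1-\theta)$ in Lemma 3 and about $\log^{1-\theta}(1/a)$ in the concavity argument. To balance the two, define
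$$L(\xi)=\ln\big(40\ln(e/\xi)\big),\qquad 0<\xi\le1.$$
Appendix C proves the following.

**Lemma 4.** *Let $\theta=1-1/L(\xi)$. Let $\mu$ and $\mu'$ be laws on lists with $p\mu'\le\mu$, and suppose $\mathrm{AP}_\tau(\cdot,Y)\ge a$ almost surely under $\mu'$. Assume either that $a\ge\xi$, or that $\mu'$ is the empirical law of at most $4\ln(e/\xi)$ lists. Then the fusion $\pi^*$ of the detections of $\mu$ satisfies*
$$\mathrm{AP}^{(2)}_\tau(\pi^*,Y)\ge\frac{p\,a}{25\,L(\xi)}.$$

This gives our main certificate.

**Theorem 1.** *Fix $\tau,\sigma,\epsilon,p_0$, a floor $a_0\in(0,1]$, and $\alpha\in[0,1/2)$. Let $p$ be as in (3) and let $\xi=\max\{a_0,\alpha\}$. There is a smoothing rule $h$ with the following property. For all $f,x,Y$ and $a\ge a_0$ satisfying (2), and each $\delta$ with $\|\delta\|_2\le\epsilon$,*
$$\mathrm{AP}_\tau\big(h(x+\delta),Y\big)\ \ge\ \frac{p\,a}{75\,\kappa_\tau\,L(\xi)}$$
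*with probability at least $1-\alpha$ over the rule's own randomness. For $\alpha=0$ the rule is deterministic. For $\alpha>0$ it evaluates $f$ only $O(\log(1/\alpha)/p)$ times. If $\tau>1/2$, a variant satisfies the same bound for $\mathrm{AP}_{2\tau-1}$ without the factor $\kappa_\tau$.*

## 5 Implementing the Certificates

We first assemble the rule of Theorem 1, and then adapt the method to two other settings.

**Proof of Theorem 1.** Take $\theta=1-1/L(\xi)$, and call a list *good* if its AP is at least $a$. At $x+\delta$, a list is good with probability at least $p$.

If $\alpha=0$, fuse the law $\mu$ of $f(x+\delta+G)$ with parameter $p$. Apply Lemma 4 with $\mu'$ equal to $\mu$ conditioned on good lists.

If $\alpha>0$, put $g=\lceil4\ln(1/\alpha)\rceil$ and $M=\lceil2g/p\rceil$. Fuse the empirical law of $M$ samples with parameter $g/M\ge p/3$. By the Chernoff bound, at least $g$ samples are good except with probability $e^{-Mp/8}\le\alpha$. Let $\mu'$ be the empirical law of $g$ good samples. If $\xi=a_0$ then $a\ge\xi$, and if $\xi=\alpha$ then $g\le4\ln(e/\xi)$. So Lemma 4 applies.

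In both cases, Lemma 2 finishes the proof. ∎

**Computation.** For sampled lists, a heaviest cluster at $z$ consists of up to $g$ best-ranked remaining detections that match $z$. Matching is a semialgebraic condition on the four coordinates of $z$, so the best center can be found in polynomial time [1]. The proof of Lemma 3 never uses scores below $K^{-\theta}/(3M)$, so those copies can be dropped.

For comparison, interleaving $\lceil\ln(1/\alpha)/p\rceil$ sampled lists certifies AP of order $pa/\log(1/\alpha)$. Its constant is better than ours, but its guarantee vanishes as $\alpha\to0$.

**Pooled AP.** Benchmarks rank the detections from many images together by score, and the adversary has a budget $\epsilon$ on each image. We include the image index in the label and let $n$ count all objects.

For clean image $i$ under noise, let $N_i(s)$ be the number of detections with score at least $s$. Let $m_i(s)$ be the size of their maximum matching to the objects. Define
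$$\overline N(s)=\sum_{i}\sum_{k\ge1}\Phi\big(\Phi^{-1}(\mathbb P[N_i(s)\ge k])+\epsilon/\sigma\big),$$
$$\underline m(s)=\sum_{i}\sum_{k\ge1}\Phi\big(\Phi^{-1}(\mathbb P[m_i(s)\ge k])-\epsilon/\sigma\big).$$
By Lemma 1, these bound the expected numbers of detections and true positives under every attack. They describe a certified precision–recall curve for the noisy detector in expectation, with ranks $\bar r_j=\inf\{\overline N(s):\underline m(s)\ge j\}$.

On the batch actually received, let $F(s)$ be the expected number of detections with score at least $s$. Give a detection with score $s$ the position $F(s)$, and run Algorithm 1 with $p=1$ and $\theta=2/3$.

**Theorem 2.** *For all perturbations of norm at most $\epsilon$ per image, this deterministic rule has pooled*
$$\mathrm{AP}^{(2)}_\tau\ \ge\ \frac1{67}\cdot\frac1n\sum_{j=1}^n\frac j{\bar r_j}.$$

The proof is in Appendix D. Lemma 2 converts the bound to ordinary AP.

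**Nearly perfect detectors.** A constant-factor bound says little when $a$ is close to 1. For well-separated objects, we can use median ranks [7] instead.

Let $\operatorname{med}(z)$ be the least $k$ such that, with probability at least $1/2$, one of the first $k$ detections matches $z$. Repeatedly output an unsuppressed box with the least finite value of $\operatorname{med}$, and suppress all boxes having IoU at least $4\tau-3$ with it.

**Theorem 3.** *Let $\tau>7/8$, and suppose distinct objects have IoU less than $8\tau-7$. Suppose (2) holds with $a=1-\eta$ for some $\eta\in(0,1)$, and that $p=1/2+\gamma$ with $\gamma>0$. Then for all $\|\delta\|_2\le\epsilon$, this deterministic rule satisfies*
$$\mathrm{AP}_{4\tau-3}\big(h(x+\delta),Y\big)\ge1-96\,\gamma^{-2}\,\eta\ln(e/\eta).$$

The proof is in Appendix E.

## 6 Tightness of Certification

We now show that the rates in Theorems 1 and 3 are optimal. The hard scenes have disjoint objects and exactly localized detections, so the loss comes from ranking alone.

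**Theorem 4.** *For every $\bar p<1$ there is a constant $C$ with the following property. Let $a\in(0,1]$, $\alpha\in[0,1/2)$ and $\tau,\tau'\in(0,1)$, and suppose the value $p$ in (3) is at most $\bar p$. For every smoothing rule $h$, there are $f,x,Y$ satisfying (2) and a perturbation with $\|\delta\|_2\le\epsilon$ such that*
$$\mathrm{AP}_{\tau'}\big(h(x+\delta),Y\big)\ \le\ \frac{C\,p\,a}{L(\max\{a,\alpha\})}$$
*with probability greater than $\alpha$. With $p_0$ in place of $p$ throughout, the same holds for every defense, even one with full access to $f$.*

The idea is that AP equal to $a$ can be earned at about $\log(1/a)$ different scales of recall. Different noise outcomes can use different scales, so each piece of the ground truth needs to appear only rarely. A rule must therefore reserve space for boxes whose frequencies lie in about $\log\log(1/a)$ dyadic ranges, and these ranges compete for the same ranks. Appendix F gives the construction.

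**Proposition 2.** *For $\eta,p_0,\tau'\in(0,1)$ and every deterministic defense, there is an instance with disjoint objects that satisfies (2) with $a=1-\eta$, on which the defense has $\mathrm{AP}_{\tau'}\le1-\frac\eta2\ln\frac2\eta$.*

## 7 Conclusion and Future Work

We identified the worst-case rate at which AP under noise can be converted into certified AP, and gave a black-box rule that attains it. Three questions remain: the sharp constants, the effect of a cap on the number of outputs, and whether Theorem 3 extends to crowded scenes. Apart from the conversion of IoU thresholds, Lemmas 3 and 4 use no geometry when applied to finitely many lists. They therefore also apply to the fusion of retrieval rankings.

## Broader Impact

Certificates stated in the metric used for evaluation may make safety claims easier to audit. Ours cover only $\ell_2$-bounded perturbations. A bound on AP also does not guarantee that any particular object is detected.

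## A Weakness of Sorting and Binning

*Proof of Proposition 1.* Let object $i$ be the unit square with corner $(2(i\bmod2),\,2i)$. Give all objects one label, let their scores decrease with $i$, and shrink the scene into one location bin. After swapping or reflecting the axes if needed, either sorting method lists the objects in order.

Let the noisy detector omit the first $s$ objects and report the rest exactly, where $s$ is uniform on $\{0,1,2\}$. Its AP is always at least $1-2/n$.

For $k\le n-2$, slot $k$ holds object $k$, $k+1$ or $k+2$, each with probability $1/3$. Its median has the vertical coordinates of object $k+1$ and the horizontal coordinates of object $k$. This box is disjoint from every object. Slots from $n$ onward have the sentinel as their median. Only slot $n-1$ can be correct, so the AP is at most $1/n$. ∎

## B Proof of Lemma 3: Rank Certificates

For any measure $C$ on detections, $W(C)=\int_0^\infty C\{t\le u\}\,\theta u^{-\theta-1}du$. If $C\le\nu$ has mass at most $m$, then (4) gives
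$$W(C)\le\int_0^\infty\min(m,u)\,\theta u^{-\theta-1}du=\frac{m^{1-\theta}}{1-\theta}.\tag{5}$$

**The algorithm is well defined.** For a residual measure $\nu'$, the best cluster at $z$ takes the smallest available positions. Its weight is
$$\int_0^\infty\min\big(p,\ \nu'\{b\text{ matches }z,\ t\le u\}\big)\,\theta u^{-\theta-1}du.$$
Matching is a closed relation, so this is upper semicontinuous in $z$ by Fatou's lemma. By dominated convergence, it tends to 0 as $z$ leaves compact sets. Hence a maximizer exists.

The weights $W_i$ are nonincreasing, and they tend to 0 by (5). So only finitely many copies exceed any positive score.

**The rank bound.** Assume $w_j>0$. Put $s=w_j/3$ and $I=\{i:W_i\ge s\}$. The copies with score at least $s$ form a prefix of length $N=\sum_{i\in I}\lfloor W_i/s\rfloor\ge|I|$. By (5),
$$Ns\le\sum_{i\in I}W_i\le\frac{(pN)^{1-\theta}}{1-\theta},$$
so $N$ is at most the claimed bound. It remains to match the $j$ heaviest objects into this prefix.

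Choose densities $\varphi_y=dC_y/d\nu$ such that $\sum_y\varphi_y\le1$ and $\varphi_y$ vanishes on boxes that do not match $y$. The measure $\varphi_y\cdot(\nu-\sum_{i\in I}C_i)$ is a cluster of the residual measure, so its weight is less than $s$. Each of the $j$ heaviest objects therefore satisfies
$$\sum_{i\in I}W(\varphi_yC_i)\ge2s.$$

Join $y$ to $i\in I$ when $\varphi_yC_i\ne0$. In that case some box matches both $y$ and $z_i$. For a set $S$ of these objects with neighborhood $\Gamma(S)$,
$$2s|S|\le\sum_{i\in\Gamma(S)}W_i\le2s\sum_{i\in\Gamma(S)}\lfloor W_i/s\rfloor .$$
This is Hall's condition for the copies in the prefix. Hence $r_j^*\le N$. ∎

## C Proof of Lemma 4: From Ranks to AP

For a nondecreasing sequence $r\in(0,\infty]^n$, define
$$A(r)=\frac1n\sum_j\frac j{r_j},\qquad\Lambda(r)=n^{-\theta}\sum_jj^{2\theta-1}r_j^{-\theta}.$$

**Lemma 5.** *Let $\theta\in[1/2,1)$. Then $A(r)^\theta\le\Lambda(r)$. If $r_j\ge j$ for all $j$, then for every $\lambda\in(0,1]$,*
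$$\Lambda(r)\le\theta\lambda^{\theta-1}A(r)+(1-\theta)\lambda^\theta\big(3+\ln(1/\lambda)\big).\tag{6}$$

*Proof.* Put $u_j=r_j^{-\theta}$ and $u_{n+1}=0$, so that $u=\sum_k(u_k-u_{k+1})\mathbf 1_{[1,k]}$. The triangle inequality for the norm $(\sum_jj|u_j|^{1/\theta})^\theta$ gives
$$(nA)^\theta\le\sum_k(u_k-u_{k+1})T(k)^\theta=\sum_ju_j\big(T(j)^\theta-T(j-1)^\theta\big).$$
The function $(1+x)^\theta-(1-x)^\theta$ is convex on $[0,1]$, so it is at most $2^\theta x$. Taking $x=1/j$ shows that $T(j)^\theta-T(j-1)^\theta\le j^{2\theta-1}$. This proves the first claim.

For the second, put $x_j=j^2/(nr_j)\le j/n$. Then $A=\sum_jx_j/j$ and $\Lambda=\sum_jx_j^\theta/j$. Define $\psi(x)=x^\theta-\theta\lambda^{\theta-1}x$ for $x\le\lambda$, and $\psi(x)=(1-\theta)\lambda^\theta$ for $x\ge\lambda$.

The function $\psi$ is concave and nondecreasing, vanishes at 0, and dominates $x^\theta-\theta\lambda^{\theta-1}x$ everywhere. In particular, $\psi(x)/x$ is nonincreasing. Therefore
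$$\Lambda-\theta\lambda^{\theta-1}A\le\sum_j\frac{\psi(j/n)}j\le\int_0^1\frac{\psi(x)}x\,dx=(1-\theta)\lambda^\theta\Big(\frac{1+\theta}\theta+\ln\frac1\lambda\Big).$$
Since $(1+\theta)/\theta\le3$, we obtain (6). ∎

*Proof of Lemma 4.* Write $L=L(\xi)\ge\ln40$, and let $\mathbb E'$ denote expectation under $\mu'$. Let $C_y$ be $p$ times the subprobability law, under $\mu'$, of the detection matched to $y$. These clusters satisfy the hypothesis of Lemma 3.

Order the objects so that $v_j=\mathbb E'[R_{y_j}^{-\theta}]$ is nonincreasing, and put $\rho_j=((1-\theta)v_j)^{-1/\theta}$. Since $w_j=pv_j$, Lemma 3 gives $r_j^*\le3^{1/\theta}\rho_j/p$. Hence
$$\mathrm{AP}^{(2)}_\tau(\pi^*,Y)\ge3^{-1/\theta}\,p\,A(\rho).$$
We have $1/\theta<1.38$, so $2e\cdot3^{1/\theta}<25$. It thus suffices to prove $A(\rho)\ge a/(2eL)$.

**Case 1: $a\ge\xi$.** Distinct matched objects have distinct ranks, so $jv_j\le\sum_{k\le j}k^{-\theta}\le j^{1-\theta}/(1-\theta)$. This says that $\rho_j\ge j$.

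The coefficients $j^{2\theta-1}$ are nondecreasing. The rearrangement inequality and Lemma 5 therefore give
$$\Lambda(\rho)=(1-\theta)\,\mathbb E'\Big[n^{-\theta}\sum_jj^{2\theta-1}R_{y_j}^{-\theta}\Big]\ge(1-\theta)\,\mathbb E'[\Lambda(r)]\ge(1-\theta)a^\theta .$$

Put $\ell=\ln(1/\xi)$ and $\lambda=ae^{-L}$. Since $e^L=40(1+\ell)$ and $3+\ln(1/\lambda)\le3+\ell+L\le7(1+\ell)$,
$$\lambda^\theta\big(3+\ln(1/\lambda)\big)\le a^\theta e^{1-L}\cdot7(1+\ell)\le a^\theta/2 .$$
Now (6) yields $A(\rho)\ge(1-\theta)a^\theta\lambda^{1-\theta}/2=a/(2eL)$.

**Case 2: $\mu'$ is the empirical law of $g\le4\ln(e/\xi)$ lists.** Then $g\le e^{L-1}$, and $1/\theta=1+1/(L-1)$. The inequality $(\sum_ic_i^\theta)^{1/\theta}\ge\sum_ic_i$ gives
$$v_j^{1/\theta}\ge g^{-1/(L-1)}\,\mathbb E'[1/R_{y_j}]\ge e^{-1}\,\mathbb E'[1/R_{y_j}].$$
Also $(1-\theta)^{1/\theta}\ge1/(2L)$, because $L\le2^{L-1}$. By rearrangement,
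$$A(\rho)\ge\frac1{2eL}\,\mathbb E'\Big[\frac1n\sum_j\frac j{R_{y_j}}\Big]\ge\frac a{2eL}.\qquad∎$$

## D Proof of Theorem 2: Pooled AP

Fix the perturbations. The set $\{s:F(s)\le u\}$ is upward closed and contains at most $u$ detection scores in expectation, so (4) holds.

Use a matching that is maximum at every score threshold. Let $C_y$ be the subprobability law of the detection matched to $y$. Order the objects by their weights $w_1\ge\dots\ge w_n$. Lemma 3 gives $1/r_j^*\ge w_j^{3/2}/27$.

If $u>\bar r_j$, some $s$ has $F(s)\le\overline N(s)<u$ and $\underline m(s)\ge j$. Then $\sum_yC_y\{t\le u\}\ge j$. Each $C_y$ has mass at most 1, so for every $k$,
$$\sum_{j>k}C_{y_j}\{t\le u\}\ge\#\{j>k:\bar r_j<u\}.$$
Integrating against $\theta u^{-\theta-1}du$, and writing $v_j=\bar r_j^{-2/3}$, we get
$$\sum_{j>k}w_j\ge\sum_{j>k}v_j\qquad(0\le k<n).\tag{7}$$

Put $V=\sum_jjv_j^{3/2}$, $U=\sum_jjw_j^{3/2}$ and $c_j=\max_{i\le j}i\,v_i^{1/2}$. The sequence $c_j$ is nondecreasing. Summation by parts with (7), followed by Hölder's inequality, gives
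$$V\le\sum_jc_jv_j\le\sum_jc_jw_j\le U^{2/3}\Big(\sum_jc_j^3/j^2\Big)^{1/3}.$$

Since $v$ is nonincreasing, $c_j^3\le3\sum_{l\le j}l^2v_l^{3/2}$. Since $\sum_{j\ge l}j^{-2}\le2/l$, it follows that $\sum_jc_j^3/j^2\le6V$. Thus $U\ge V/\sqrt6$. The AP is at least $U/(27n)\ge V/(67n)$, as claimed. ∎

## E Proof of Theorem 3: Nearly Perfect Detectors

We use the distance $1-\mathrm{IoU}$ and put $\varrho=1-\tau$. Objects are more than $8\varrho$ apart, and outputs are more than $4\varrho$ apart. Outputs are evaluated at distance $4\varrho$. No detection matches two outputs, so there are at most $2K$ outputs.

At $x+\delta$, the event $E=\{\mathrm{AP}_\tau\ge1-\eta\}$ has probability at least $1/2+\gamma$. Put
$$P_k=\mathbb E[k-m_k\mid E],\qquad Q_k=\mathbb E[n-m_k\mid E],\qquad D_k=\min(P_k,Q_k).$$
Subtract (1) from its value for a perfect list, and use $T(u)-T(m)\ge(u-m)(u+1)/2$ with $u=\min(k,n)$. For $k\le2n$ we have $(u+1)/(2k(k+1))\ge1/(8n)$. Hence
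$$\sum_{k\le2n}D_k\le8\eta n^2.\tag{8}$$

**Errors in a prefix.** Let $Z_k$ be the prefix of outputs with $\operatorname{med}\le k$.

The outputs within $2\varrho$ of an object can be matched to distinct objects. Consider any other output in $Z_k$. With probability at least $\gamma$, the event $E$ occurs and one of the first $k$ detections matches that output. Such a detection matches no object and no other output. So $Z_k$ has at most $P_k/\gamma$ unmatched boxes.

Each object with $\operatorname{med}\le k$ lies within $4\varrho$ of a member of $Z_k$, and these members are distinct. For any other object, with probability at least $\gamma$, the event $E$ occurs and the first $k$ detections miss it. So $Z_k$ leaves at most $Q_k/\gamma$ objects unmatched.

**Counting inversions.** For the output list, let $d_j=r_j^*-j$, which is nondecreasing. Call $(i,l)\in\{1,\dots,n\}^2$ an *inversion* if $d_{n-i+1}\ge l$. In that case every prefix has at least $i$ unmatched objects or at least $l$ unmatched boxes. So for every $k$, either $Q_k\ge\gamma i$ or $P_k\ge\gamma l$.

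Take $k=n+\operatorname{sign}(l-i)\lfloor\gamma|l-i|\rfloor$. Since $P_k-Q_k=k-n$, either alternative gives $D_k\ge\gamma\min(i,l)$. Thus at most $D_k/\gamma$ inversions share a given value of $l-i$. Each $k$ arises from at most $3/\gamma$ such values. By (8),
$$\sum_j\min(d_j,n)\le\chi n^2,\qquad\text{where }\chi=24\eta/\gamma^2 .$$

**The loss in AP.** We may assume $\chi<1/2$, since otherwise the claim is trivial. We have $n(1-\mathrm{AP})=\sum_jd_j/(j+d_j)$, where a term with $d_j=\infty$ equals 1.

For $j>n/2$, each term is at most $2\min(d_j,n)/n$, for a total of at most $2\chi n$. For $j\le n/2$, monotonicity gives $d_j\le2\chi n$, so these terms total at most $2\chi n\ln(1+1/(4\chi))$. Since $\chi\ge\eta$, we conclude that $1-\mathrm{AP}\le4\chi\ln(e/\eta)$. ∎

## F Proofs of Theorem 4 and Proposition 2: Tightness

All base detections and objects will be *sites*. These are disjoint congruent squares with one label, spaced so that no box has IoU at least $\tau'$ with two of them. After scaling, any finite number of sites fit in the image.

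For an output list $\pi^*$, let $R(y)$ be the first rank of a box having IoU at least $\tau'$ with site $y$. The finite values of $R$ are distinct, and
$$n\,\mathrm{AP}_{\tau'}(\pi^*,Y)=\sum_{\{y,y'\}\subseteq Y}\frac1{\max(R(y),R(y'))},\tag{9}$$
where the sum includes $y=y'$.

**Reduction to a law on lists.** Let $\xi=\max\{a,\alpha\}$. We construct a finitely supported law $\mu$ on lists and a random ground truth $Y$ with two properties.

- **(i)** Every possible $Y$ satisfies $\mu\{\mathrm{AP}_\tau\ge a\}\ge p$.
- **(ii)** For each fixed $\pi^*$, we have $\mathrm{AP}_{\tau'}(\pi^*,Y)\le Cpa/L(\xi)$ with probability greater than $\alpha$ over $Y$.

These properties imply Theorem 4. By averaging, a given rule applied to $\mu$ has AP this small with probability greater than $\alpha$ for some fixed $Y$. Let $f$ depend only on the first input coordinate, so that $f(G)\sim\mu$ and every list output on $\{z:z_1\ge-\sigma\Phi^{-1}(p)\}$ has AP at least $a$. This is possible by (i). Then (2) holds at $x=\epsilon e_1$, and we take $\delta=-x$.

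For an arbitrary defense, use the construction with $p_0$ in place of $p$. Fix any $f$ with $f(G)\sim\mu$ before choosing $Y$, and take $x=\delta=0$.

**A bound of order $pa$.** Let $\mu$ be uniform on $\lfloor1/p\rfloor$ disjoint lists, each with $\lfloor1/a\rfloor$ sites. Let $Y$ be one uniformly random site. Then (i) holds. With probability at least $1/2$, its rank $R$ exceeds half the number of sites, and so the AP is at most $8pa$. This proves (ii) when $\xi$ is bounded below in terms of $\bar p$. From now on, $\xi$ is small.

**The lists.** Put $\beta=(1-\bar p)/2$. Let $J$ be the largest integer such that
$$\xi\le2^{-2JH-5},\qquad\text{where }H=\lceil2^J/\beta\rceil.\tag{10}$$
As $\xi\to0$, we have $J=(1+o(1))\log_2\ln(1/\xi)$. We may therefore assume $J\ge L(\xi)$.

Choose an integer $b\ge0$ with $p<2^{-b}\le2p$. Let $\mathcal I$ consist of the dyadic subintervals of $[0,1)$ with lengths $2^{-b-1},\dots,2^{-b-J}$. Each $I\in\mathcal I$ has $p2^{-J}<|I|\le p$.

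Let $N_0\ge2^J/(pa)$ be a power of two, and put $N_i=2^{4Ji}N_0$. For each $i\in\{1,\dots,H\}$ and $I\in\mathcal I$, create a separate block $B_{i,I}$ of $|I|N_i$ sites.

To sample from $\mu$, draw $\omega$ uniformly from $[0,1)$ and list all blocks with $\omega\in I$ in order of increasing size. Their sizes are distinct powers of two, so a block of size $t$ ends before rank $2t$.

**The ground truth.** Start with $U=\emptyset$. Call $I\in\mathcal I$ *fresh* if $|I\setminus U|\ge\beta|I|$. While $|U|<p$, the complement of $U$ has measure at least $2\beta$. So the fresh intervals of each of the $J$ lengths have total length at least $\beta$.

At step $i=1,2,\dots$, choose a fresh interval $I_i$ with probability proportional to its length, and add it to $U$. Stop when $|U|\ge p$. Each step adds more than $\beta p2^{-J}$, so there are at most $H$ steps. Writing $q_i=|I_i|$, we have
$$\sum_iq_i\le|U|/\beta\le2p/\beta.\tag{11}$$

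Put $t_i=q_iN_i$, $S=\sum_i\sqrt{t_i}$ and $n_i=\lceil8aS\sqrt{t_i}\,\rceil$. Since $at_i\ge1$,
$$n_i\le16aS\sqrt{t_i},\qquad 8aS^2\le n:=\sum_in_i\le16aS^2.$$
The $t_i$ grow by a factor of at least 16 at each step, and any two are within a factor $2^{4JH}$. Hence $S\le2^{2JH+1}\sqrt{t_i}$ for every $i$, and (10) gives $n_i\le t_i$.

Independently for each $i$, let $Y_i$ be a uniformly random subset of $B_{i,I_i}$ of size $n_i$. Set $Y=\bigcup_iY_i$.

**Property (i).** If $\omega\in I_i$, all of $Y_i$ appears before rank $2t_i$. Therefore
$$\mathrm{AP}_\tau\ge\frac{n_i^2}{4t_in}\ge\frac{64a^2S^2}{64aS^2}=a .$$
This holds on all of $U$, which has measure at least $p$.

**Property (ii).** Fix $\pi^*$. The average of $R^{-3/4}$ over any $m$ sites is at most $4m^{-3/4}$. At step $i$, the blocks $B_{i,I}$ with $I$ fresh contain at least $M_i:=\beta JN_i$ sites, and one of these blocks is chosen with probability proportional to its size.

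By Markov's inequality, the chosen block has average at most $8M_i^{-3/4}$ with conditional probability at least $1/2$. Given all the blocks, the average over $Y_i$ is at most twice its block's average with probability at least $1/2$, independently over $i$. So with probability at least $4^{-H}>\alpha$, every $i$ satisfies
$$\sum_{y\in Y_i}R(y)^{-3/4}\le16\,n_iM_i^{-3/4},\qquad\sum_{y\in Y_i}R(y)^{-1/4}\le3\,n_iM_i^{-1/4}.$$
The second bound follows from the first by Jensen's inequality.

Apply $1/\max(R,R')\le R^{-3/4}R'^{-1/4}$ in (9) to obtain
$$n\,\mathrm{AP}_{\tau'}\le48\,(16aS)^2\sum_i\sqrt{t_i}\,M_i^{-3/4}\sum_{i'\le i}\sqrt{t_{i'}}\,M_{i'}^{-1/4}.$$
The terms of the inner sum grow by a factor of at least $2^{(J+1)/2}\ge2$, so that sum is at most twice its last term. Finally, use $t_i/M_i=q_i/(\beta J)$, the bound $n\ge8aS^2$, and (11):
$$\mathrm{AP}_{\tau'}\le\frac{3072\,a}{\beta J}\sum_iq_i\le\frac{6144}{\beta^2}\cdot\frac{p\,a}{L(\xi)} .$$
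This proves (ii), and hence Theorem 4. ∎

*Proof of Proposition 2.* Let the noisy detector list $N$ sites in uniformly random order, and put $\zeta=\eta/2$. Given the defense's output at $x$, let $Y$ omit the $\lfloor\zeta N\rfloor$ sites with the smallest values of $R$.

By symmetry, the law of the noisy AP depends only on $|Y|$. By the law of large numbers, this AP tends to $1-\zeta$ in probability as $N\to\infty$. So (2) holds for large $N$.

The defense has $r_j\ge j+\lfloor\zeta N\rfloor$. As in the minimum-AP calculation of [2], its AP is at most
$$\frac1n\sum_{j\le n}\frac j{j+\lfloor\zeta N\rfloor}\ \longrightarrow\ 1-\frac{\zeta\ln(1/\zeta)}{1-\zeta}\ <\ 1-\zeta\ln(1/\zeta).$$
Taking $N$ large completes the proof. ∎
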